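\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand*\ts{T_{\text{s}}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Counting Proof of Convexity for the Energy Penalty of Periodic Sampling with Rayleigh Event Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We consider a terminal that samples a process periodically until it detects an event, and pays for each sample and for the detection delay. Moothedath, Champati and Gross proved that, for a Rayleigh distributed event time, the expected cost is convex in the sampling interval. They use the Poisson sum formula and four second derivative tests on overlapping ranges. We give an elementary proof, valid for all sampling intervals, all scale parameters and all non-negative cost weights. One reflection of lattice walks and one limit of binomial coefficients express the cost as a limit of averages of visibly convex functions. This needs no Fourier analysis, no differentiation and no division into ranges. Two short derivative computations then give the companion convexity results, for exponential event times and for a first sample delayed by a fixed integer number of intervals.
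\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} feedback applications, such as wearable assistants and fault monitors, learn of an event only through the samples that a terminal sends to an edge server. A short sampling interval spends energy on samples that show nothing. A long one keeps the terminal idling after the event has occurred. Moothedath, Champati and Gross \cite{MCG} combine the two losses into an \textit{energy penalty}. When the \textit{time to event} (TTE) is Rayleigh distributed with scale $\sigma$, the penalty of a sampling interval $\ts$ is
\begin{equation}
\mathcal{E}(\ts)=(\alpha+\beta\ts)\sum_{k=0}^{\infty}e^{-k^2\ts^2/2\sigma^2}-\beta\sigma\sqrt{\tfrac{\pi}{2}}\;,\label{eq:target}
\end{equation}
with weights $\alpha,\beta\geq0$. Their main theorem \cite[Proposition 2]{MCG} states that \eqref{eq:target} is convex on $(0,\infty)$, which allows the best interval to be found by bisection.

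The difficulty is that the Gaussian terms in \eqref{eq:target} are not convex. In this paper, we approximate the series by a sum of binomial coefficients and regroup that sum so that every term is convex.

\subsection{Related Works}
The authors of \cite{MCG} treat the coefficients of $\alpha$ and $\beta$ separately. Termwise differentiation shows that these are convex for $\ts\geq\sigma$ and $\ts\geq1.74\sigma$, respectively. They then transform the series by the Poisson sum formula and differentiate again to cover $\ts\leq2.9\sigma$ and $\ts\leq3.6\sigma$.

The central inequality is also classical in another setting. With $G(y)=\sum_{k\in\mathbb{Z}}e^{-\pi k^2y^2}$, the convexity of the coefficient of $\beta$ amounts to the non-negativity of $y\,(yG(y))''$, the kernel in Riemann's integral for the $\xi$ function. Chung \cite{Chung} and Newman \cite{Newman} observed that this kernel is positive termwise for $y\geq1$, and hence for $y<1$ by Jacobi's identity $yG(y)=G(1/y)$; see \cite[Section 2.2]{BPY}. This is the most economical earlier argument that we know. It is brief once Jacobi's identity is granted, but that identity is again Poisson summation, and it does all the work for small $y$.

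The closest work to ours is probabilistic. The function $(yG(y))'$ is the distribution function of the suitably scaled range of a Brownian bridge. This law was obtained from random walks by Gnedenko \cite{Gnedenko}, and it also follows from the two-barrier formula of Smirnov and Doob \cite{Doob}; see \cite{SD} and \cite[Sections 1, 2.2 and 4.1]{BPY}. Our use of the range of a walk comes from this literature. The counting identity in Lemma \ref{lem:count} is a summed form of the classical distribution of that range. It is also equivalent to the formula for the number of closed walks on a path graph, which is derived from eigenvalues in \cite[Theorem 5.1]{FGK}. The reflection principle is standard, and binomial approximation of theta series was used by P\'olya \cite{Polya}. We claim none of these ingredients as new.

\subsection{Contributions}
We observe that convexity requires neither a transformation of the series nor the law of the range. An identity for one expectation is enough, and it can be proved directly. The contributions are the following.
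\begin{itemize}
\item We prove that \eqref{eq:target} is convex for all $\sigma>0$ and $\alpha,\beta\geq0$ from two short lemmas. The first is a single reflection of finite walks. The second uses only an elementary product bound and dominated convergence for series. No result from the works above is assumed.
\item The same argument covers both parts of the penalty and every $\ts>0$. Compared with the analytic proofs, it removes Poisson summation, the Fourier transform of the Gaussian, the derivatives and the case distinction. Compared with the probabilistic route, it removes the joint law of the maximum and minimum, the limit law of the range, and Brownian motion.
\item For completeness, we also prove the other two convexity statements of \cite{MCG}. These concern an exponential TTE, and a Rayleigh TTE with an offset that is a fixed integer multiple of $\ts$. Each takes one second derivative.
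\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:periodic} treats periodic sampling, with the main proof in Section \ref{sec:rayleigh}, and Section \ref{sec:offset} adds the offset. Section \ref{sec:numerical} gives small numerical examples, and Section \ref{sec:conclusion} closes the paper.

\section{System Model and Problem Statement}\label{sec:model}
We use the model of \cite{MCG}. The TTE is a positive random variable $\mathcal{T}$ with finite mean $\mu$ and complementary distribution function $\bar F(t)=\mathbb{P}(\mathcal{T}>t)$. The terminal samples at the times $\delta,\ \delta+\ts,\ \delta+2\ts,\dots$, where $\ts>0$ is the \textit{sampling interval} and $\delta\geq\ts$ is the \textit{offset}. It stops at the first sample taken at or after $\mathcal{T}$. If $\mathcal{S}$ is the number of samples taken, the \textit{wait} between the event and the last sample is
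\begin{equation}
\mathcal{W}=\delta+(\mathcal{S}-1)\ts-\mathcal{T}\;.\label{eq:wait}
\end{equation}
Throughout, $x^+=\max(x,0)$, $\mathbb{N}=\{0,1,\dots\}$ and $\mathbb{N}^+=\{1,2,\dots\}$. We set $\binom{2n}{n+j}=0$ for $|j|>n$.

\subsection{Problem Statement}
Each sample costs $\alpha\geq0$ and each unit of waiting time costs $\beta\geq0$. The energy penalty is
\begin{equation*}
\mathcal{E}(\ts,\delta)=\alpha\,\mathbb{E}[\mathcal{S}]+\beta\,\mathbb{E}[\mathcal{W}]\;.
\end{equation*}
The problem $\hat{\mathcal{P}}$ of \cite{MCG} is to minimise $\mathcal{E}(\ts):=\mathcal{E}(\ts,\ts)$. The problem $\mathcal{P}$ also optimises the offset, and the algorithm proposed for it in \cite{MCG} searches over $\delta=\ell\ts$ with $\ell\in\mathbb{N}^+$. Our aim is to prove the convexity in $\ts$ on which these searches rely.

\section{Convexity in the Problem $\hat{\mathcal{P}}$}\label{sec:periodic}
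We first write down the penalty for an arbitrary TTE, and then turn to the two distributions.

\subsection{General TTE Distribution}
For $k\in\mathbb{N}$, we have $\mathcal{S}-1>k$ exactly when $\mathcal{T}>\delta+k\ts$. Hence $\mathbb{E}[\mathcal{S}]=1+\sum_{k\geq0}\bar F(\delta+k\ts)$. Together with \eqref{eq:wait}, this gives
\begin{equation}
\mathcal{E}(\ts,\ell\ts)=\alpha+\beta(\ell\ts-\mu)+(\alpha+\beta\ts)\sum_{k=\ell}^{\infty}\bar F(k\ts)\;,\qquad \ell\in\mathbb{N}^+.\label{eq:general}
\end{equation}
In the rest of this section, $\ell=1$.

\subsection{Exponentially Distributed TTE}
The following statement is \cite[Lemma 2]{MCG}. It is not used in the Rayleigh case.

\begin{prop}\label{prop:exp}
If $\bar F(t)=e^{-\lambda t}$ with $\lambda>0$, and $\alpha,\beta\geq0$, then $\mathcal{E}(\ts)$ is convex on $(0,\infty)$.
\end{prop}
\begin{proof}
The series $\sum_{k\geq1}e^{-k\lambda\ts}$ has convex terms. With $x=\lambda\ts/2$, its product with $\ts$ is $(x\coth x-x)/\lambda$. This is convex because $\tanh x<x$ gives
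\begin{equation*}
(x\coth x)''=\frac{2(x\coth x-1)}{\sinh^2x}>0\;.
\end{equation*}
The claim follows from \eqref{eq:general}.
\end{proof}

\subsection{Rayleigh Distributed TTE}\label{sec:rayleigh}
Now let $\bar F(t)=e^{-t^2/2\sigma^2}$. Then $\mu=\sigma\sqrt{\pi/2}$, and \eqref{eq:general} with $\ell=1$ is \eqref{eq:target}.

Fix $n\in\mathbb{N}^+$. A \textit{walk} starts at $0$ and takes $2n$ steps, each equal to $+1$ or $-1$. There are $4^n$ walks, and $\binom{2n}{n+h}$ of them end at $2h$. A walk is \textit{closed} if it ends at $0$. Let $r(\gamma)$ be the number of distinct integers visited by the walk $\gamma$, including its starting point. Let $\mathcal{R}_n$ be the value of $r$ on a uniformly random closed walk, and put
\begin{equation*}
p_n(j)=\binom{2n}{n+j}\Big/\binom{2n}{n}\;.
\end{equation*}

\begin{lemma}\label{lem:count}
For all $m,n\in\mathbb{N}^+$,
\begin{equation*}
\sum_{k=1}^{\infty}p_n(km)=\frac12\,\mathbb{E}\Big[\Big(\frac{\mathcal{R}_n}{m}-1\Big)^{+}\Big]\;.
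\end{equation*}
\end{lemma}
\begin{proof}
Write $2h$ for the endpoint of a walk, and fix a residue class $C$ modulo $m$. Given a walk that visits $C$, change the sign of every step after its first visit to $C$. This is an involution on such walks. If the first visit is at the point $v\in C$, it replaces $h$ by $v-h$, so it exchanges the conditions $h\in C$ and $m\mid h$. Every walk with $h\in C$ does visit $C$, since it passes through $h$ on its way to $2h$. Therefore
\begin{equation*}
\#\{\text{walks with }h\in C\}=\#\{\text{walks with }m\mid h\text{ that visit }C\}\;.
\end{equation*}
Sum this over the $m$ classes. A walk $\gamma$ visits $r(\gamma)$ consecutive integers, and thus $\min(r(\gamma),m)$ classes. If $h$ is a non-zero multiple of $m$, it visits all $m$ classes. Hence
\begin{equation}
4^n=\sum_{\gamma\text{ closed}}\min(r(\gamma),m)+2m\sum_{k=1}^{\infty}\binom{2n}{n+km}\;.\label{eq:count}
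\end{equation}
For $m>2n$, this reads $4^n=\sum_{\gamma\text{ closed}}r(\gamma)$. Substituting this value of $4^n$ in \eqref{eq:count}, we get for every $m$
\begin{equation}
2m\sum_{k=1}^{\infty}\binom{2n}{n+km}=\sum_{\gamma\text{ closed}}(r(\gamma)-m)^+\;.\label{eq:count2}
\end{equation}
Dividing by $2m\binom{2n}{n}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:limit}
For every $x>0$,
\begin{equation*}
\sum_{k=1}^{\infty}e^{-k^2x^2}=\lim_{n\to\infty}\frac12\,\mathbb{E}\Big[\Big(\frac{\mathcal{R}_n}{x\sqrt n}-1\Big)^{+}\Big]\;.
\end{equation*}
\end{lemma}
\begin{proof}
For $1\leq j\leq n$, cancelling factorials gives $p_n(j)=\prod_{i=1}^{j}\big(1-\frac{j}{n+i}\big)$, so
\begin{equation*}
(1-j/n)^j\leq p_n(j)\leq e^{-j^2/(n+j)}\;.
\end{equation*}
Let $m$ be $\lfloor x\sqrt n\rfloor$ or $\lceil x\sqrt n\rceil$. These bounds show that $p_n(km)\to e^{-k^2x^2}$ for each fixed $k$. Once $m\geq x\sqrt n/2$, they also give $p_n(km)\leq e^{-k^2x^2/8}$ for all $k\geq1$, the terms with $km>n$ being zero. By dominated convergence, $\sum_{k\geq1}p_n(km)\to\sum_{k\geq1}e^{-k^2x^2}$ for both choices of $m$. By Lemma \ref{lem:count}, the expression under the limit in the statement lies between these two sums.
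\end{proof}

We can now read off the main theorem of \cite{MCG}.

\begin{prop}\label{prop:main}
For a Rayleigh distributed TTE with any scale $\sigma>0$, and for all $\alpha,\beta\geq0$, the energy penalty $\mathcal{E}(\ts)$ is convex on $(0,\infty)$.
\end{prop}
\begin{proof}
Put $\mathcal{Z}_n=\sigma\sqrt{2/n}\,\mathcal{R}_n$, which does not depend on $\ts$. By \eqref{eq:general} and Lemma \ref{lem:limit} with $x=\ts/(\sigma\sqrt2)$,
\begin{equation*}
\mathcal{E}(\ts)=\alpha+\beta(\ts-\mu)+\lim_{n\to\infty}\frac12\,\mathbb{E}\Big[\alpha\Big(\frac{\mathcal{Z}_n}{\ts}-1\Big)^{+}+\beta\,(\mathcal{Z}_n-\ts)^+\Big]\;.
\end{equation*}
For $z>0$, each of $(z/\ts-1)^+$ and $(z-\ts)^+$ is a maximum of two convex functions of $\ts$, and so is convex. Non-negative linear combinations and pointwise limits preserve convexity.
\end{proof}

Taking $(\alpha,\beta)=(1,0)$ and $(0,1)$ shows that $\mathbb{E}[\mathcal{S}]$ and $\mathbb{E}[\mathcal{W}]$ are separately convex. This recovers \cite[Lemmas 6 and 7]{MCG}.

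\section{Convexity in the Problem $\mathcal{P}$ with $\delta=\ell\ts$}\label{sec:offset}
By \eqref{eq:general}, an offset $\ell\ts$ deletes the first terms of the series and adds a linear function. For an exponential TTE, Proposition 3 of \cite{MCG} shows that an offset brings no benefit, so we consider the Rayleigh case. The next statement and the idea of its proof are those of \cite[Lemma 9]{MCG}. The property needed is that the second derivatives of the terms change sign at most once as $k$ grows.

\begin{prop}\label{prop:offset}
Let $\sigma>0$, $\alpha,\beta\geq0$ and $u_k(t)=(\alpha+\beta t)e^{-k^2t^2/2\sigma^2}$. For every $\ell\in\mathbb{N}$, the function $\sum_{k\geq\ell}u_k(t)$ is convex on $(0,\infty)$. Consequently, for a Rayleigh distributed TTE and fixed $\ell\in\mathbb{N}^+$, the penalty $\mathcal{E}(\ts,\ell\ts)$ is convex in $\ts$.
\end{prop}
\begin{proof}
The series and its termwise derivatives converge locally uniformly on $(0,\infty)$. Proposition \ref{prop:main} therefore gives $\sum_{k\geq0}u_k''(t)\geq0$, where
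\begin{equation*}
u_k''(t)=\frac{k^2}{\sigma^4}\Big[k^2t^2(\alpha+\beta t)-\sigma^2(\alpha+3\beta t)\Big]e^{-k^2t^2/2\sigma^2}\;.
\end{equation*}
Fix $t>0$. The bracket is non-decreasing in $k$. If it is non-negative at $k=\ell$, then $u_k''(t)\geq0$ for all $k\geq\ell$. Otherwise $u_k''(t)\leq0$ for all $k<\ell$, and deleting these terms cannot decrease the sum. In both cases $\sum_{k\geq\ell}u_k''(t)\geq0$. The last assertion follows from \eqref{eq:general}.
\end{proof}

\section{Numerical Results}\label{sec:numerical}
The following examples illustrate the two lemmas and play no part in the proofs. For $n=3$ there are $20$ closed walks, of which $2$ have $r=2$, $12$ have $r=3$ and $6$ have $r=4$. For $m=1,2,3$, the right side of \eqref{eq:count2} is thus $44$, $24$ and $6$. The left side is $2(15+6+1)$, $4\cdot6$ and $6\cdot1$, in agreement.

TABLE \ref{tab:limit} shows the convergence in Lemma \ref{lem:limit} at $x=1$, that is, at $\ts=\sigma\sqrt2$.

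\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$n$ & $1$ & $4$ & $9$ & $16$ & limit\\ \hline
$\tfrac12\mathbb{E}[(\mathcal{R}_n/\sqrt n-1)^+]$ & $0.5000$ & $0.4143$ & $0.3986$ & $0.3932$ & $0.3863$\\ \hline
\end{tabular}
\caption{Approximations to $\mathbb{E}[\mathcal{S}]-1$ for a Rayleigh TTE with $\delta=\ts=\sigma\sqrt2$.}
\label{tab:limit}
\end{table}

\section{Conclusion and Future Scope}\label{sec:conclusion}
We proved the convexity of the Rayleigh energy penalty with one reflection and one limit. The proof also explains the result: up to an affine term, the penalty is a limit of averages of the functions $\tfrac12(\alpha+\beta\ts)(z/\ts-1)^+$, each of which is convex for all $\ts>0$. As in \cite{MCG}, the results concern the single variable $\ts$, and we make no claim of joint convexity in $(\ts,\delta)$. Any TTE distribution whose expected number of samples has a representation like that of Lemma \ref{lem:limit} has a convex penalty by the same argument. Finding other distributions of practical interest with this property is a natural next step.

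\end{document}
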